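# An Exact Stability Threshold for Performative Reinforcement Learning When the Environment Sees Only Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for a single stable policy in performative reinforcement learning assume that the environment is a Lipschitz function of the deployed policy, and they cover tabular or linear models. We study environments that cannot read the policy but react arbitrarily to the actions they remember. Such environments approximate every continuous performative response. The learner fits soft action values in an arbitrary compact convex class, with KL regularization $\lambda$. Suppose the environment's memory lasts $K$ episodes on average and every regression has error at most $\varepsilon$. We show that stability has a phase transition at exactly
$$\lambda_\star=\frac{\varepsilon\sqrt K}{1-\gamma}.$$
Above $\lambda_\star$ the stable policy is unique, and an anchored form of retraining finds it efficiently. Below $\lambda_\star$ there can be several stable policies, and finding one is PPAD-hard. Plain retraining converges geometrically once $\lambda>(1+\sqrt{1+K})\,\varepsilon/(1-\gamma)$, with no dependence on dimension or coverage. For $K=1$, these results give the exact critical temperature of the on-policy soft fitted Q-iteration fixed point in an ordinary MDP.

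## 1 Introduction

A recommender system changes its users, and an autonomous vehicle changes the traffic around it. Mandal, Triantafyllou and Radanovic [MTR23] model this by letting the rewards and transitions of a Markov decision process (MDP) depend on the deployed policy. A policy is *performatively stable* if it is optimal in the MDP that it induces. Their convergence theorem for retraining asks for an $(\epsilon_r,\epsilon_p)$-Lipschitz response and a quadratic regularizer of weight at least of order $|S|^{3/2}(\epsilon_r+|S|\epsilon_p)/(1-\gamma)^4$. They leave open how to handle general function approximation, when stability is computationally hard, and how retraining relates to standard reinforcement learning methods.

Behind these questions is a more basic one: what determines the amount of regularization that is needed? A Lipschitz constant is hard to interpret, because users and pedestrians never see a policy. They see actions, and they remember only so many. We take this restriction as the model. The answer then depends on just three quantities: how much of the Bellman target the learner fails to predict, how long the environment remembers, and the horizon.

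**Our Contributions:** We allow any compact convex class of action-value functions, and we make no sensitivity assumption.

- For $\lambda>\lambda_\star$ there is exactly one stable solution (Theorem 1). Anchored retraining finds it with polynomially many deployments and samples (Theorems 3 and 4). These costs depend on a coverage constant, but the threshold does not.
- For all $\gamma$, $K$, $\varepsilon$ and $\lambda<\lambda_\star$, uniqueness can fail and finding an approximately stable solution is PPAD-hard (Theorem 6). So the threshold is exact, including its constant. For large $K$, its order is tight even for tabular learners when only rewards respond (Theorem 7).
- Two standard retraining methods converge geometrically once $\lambda>(1+\sqrt{1+K})\varepsilon/(1-\gamma)$ (Theorem 2). This needs no coverage, and it matches $\lambda_\star$ as $K\to\infty$.
- If the start distribution is fixed, every stable policy is within $\lambda_\star^2/(2\lambda)$ of the regularized performative optimum (Theorem 5).

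**Our Techniques:** The difficulty is that the regression weights move with the policy, and we cannot afford to lose even a constant factor.

- We show that changing the weights of a least-squares problem from $p$ to $q$ moves its solution by at most $\varepsilon\sqrt{2\,\mathrm{KL}(p\|q)}$. Divergence adds up over remembered actions, and this produces the factor $\sqrt K$.
- The soft Bellman operator need not contract in the occupancy norm of either of two policies being compared. It does contract in the norm of their *logarithmic mean*, and it contracts with slack, because averaging over actions removes variance. A sharp inequality (Lemma 4) shows that this slack pays for the change of weights when $\lambda>\lambda_\star$.
- For the lower bound, we build an environment whose memory is a multiplicative martingale. It makes all of these inequalities nearly tight at once.

**Related Work:** Performative prediction was introduced in [PZMH20]. Later work on performative reinforcement learning treats linear MDPs [MR25], gradually shifting environments [RTMR24] and performative optimality [CH25], under Lipschitz assumptions. In the stateful models of [BHK22, RTMR24], the environment still reacts to the deployed model itself. Sensitivity assumptions are avoided in [FP26, Man26] by moving to mixtures, whereas we keep a single policy. Anagnostides et al. [ACP+26] locate a computational phase transition for performative prediction in terms of the Lipschitz constant. Our reduction borrows their idea of embedding a small hard instance in a nearly neutral map.

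**On-Policy Control with Function Approximation:** For $K=1$ our model is an ordinary MDP. Aliasing already makes the fitted model depend on the policy there [SJJ94]. On-policy methods can oscillate [Gor96, BT96]. Their fixed points exist under continuous exploration [dFVR00], but need not be unique [MM26]. Convergence theorems for SARSA require a policy map with a sufficiently small Lipschitz constant, where "small" depends on the features and the chain [PP02, MMR08, ZXL19]; see [ZTL23]. They concern a different update from ours.

Closest to our analysis, van der Laan and Kallus [vdLK26] show that soft fitted Q-iteration contracts locally in an occupancy norm, and they globalize this by annealing. They do not need Bellman completeness. However, their exact convergence needs realizability, and under misspecification they obtain an error floor. We assume a bounded regression error and determine exactly when the misspecified fixed point is unique and tractable.

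## 2 Model

The environment has a finite state space $X$, and the learner has a finite action set $A$. The learner observes only $s=o(x)\in S$. The rest of $x$ is the environment's memory, which can be arbitrarily large. The reward is $r(x,a)$. Fix $\gamma\in(0,1)$ and $K\ge1$, and write $H=1/(1-\gamma)$ and $\beta=1-1/K$. After the pair $(x,a)$, one of three things happens.

- With probability $\gamma$, the episode continues from $x'\sim P(\cdot|x,a)$.
- With probability $(1-\gamma)\beta$, a new episode starts from $x'\sim P^{c}(\cdot|x,a)$. This kernel carries memory across episodes.
- With probability $(1-\gamma)/K$, the environment *resets*, and a new episode starts from $x'\sim\rho$.

The objects $r,P,P^c,\rho$ are arbitrary. We discard unreachable states and take $o$ to be onto.

A policy $\pi(a|s)$ induces a unique stationary distribution $d_\pi$ on $X\times A$, which is positive if $\pi$ has full support. For $K=1$ it is the normalized discounted occupancy measure. A learner that deploys $\pi$ and estimates a model obtains the MDP $M(\pi)$ given by
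$$r_\pi(s,a)=\mathbb E_{x\sim d_\pi}[r(x,a)\mid o(x)=s],\qquad P_\pi(s'|s,a)=\mathbb E_{x\sim d_\pi}[P(o^{-1}(s')|x,a)\mid o(x)=s].$$
Thus the model depends on the policy, as in [MTR23]. Conversely, every continuous response arises in this way up to any accuracy, with $K$ depending on that accuracy. All proofs are in the appendix.

**Proposition 1.** *Let $\pi\mapsto M^0(\pi)$ be a continuous map from policies to MDPs on $S\times A$, with a fixed start distribution of full support. For every $\delta>0$ there is an environment with that visible start distribution and finite $K$ such that, for all $\pi$, the rewards and transition probabilities of $M(\pi)$ are within $\delta$ of those of $M^0(\pi)$.*

**Solution Concepts:** Fix $\lambda>0$ and a reference policy $\pi_{\rm ref}$ of full support. For $Q\in\mathbb R^{S\times A}$, define
$$V_Q(s)=\lambda\ln\sum_a\pi_{\rm ref}(a|s)e^{Q(s,a)/\lambda},\qquad \pi_Q(a|s)=\pi_{\rm ref}(a|s)\,e^{(Q(s,a)-V_Q(s))/\lambda},$$
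$$TQ(x,a)=r(x,a)+\gamma\sum_{x'}P(x'|x,a)V_Q(o(x')).$$
We regard functions of $s$ as functions of $x$, and write
$$\|f\|_\pi^2=\mathbb E_{d_\pi}[f^2],\qquad \mathrm{kl}(\sigma,\pi)=\mathbb E_{s\sim d_\sigma}\,\mathrm{KL}\big(\sigma(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
The learner uses a nonempty compact convex class $\mathcal F\subset\mathbb R^{S\times A}$ of sup-norm diameter at most $D>0$. Least-squares regression of a target $g$ on data from $\pi$ returns $\Pi_\pi g=\arg\min_{f\in\mathcal F}\|f-g\|_\pi$. Estimating $\Pi_\pi TQ$ needs only visible data.

**Definition 1.** Let $\Phi(Q)=\Pi_{\pi_Q}TQ$. A function $Q\in\mathcal F$, and its policy $\pi_Q$, are *stable* if $Q=\Phi(Q)$. They are *$\delta$-stable* if $\|Q-\Phi(Q)\|_\infty\le\delta$.

If $|r|\le r_{\max}$, the *tabular class* is $[-Hr_{\max},Hr_{\max}]^{S\times A}$. For this class, $\Pi_\pi T$ is the soft Bellman operator of $M(\pi)$. A policy is then stable exactly when it is optimal for the KL-regularized MDP that it induces. This is performative stability, with the regularizer placed on policies.

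**Example:** Each episode begins with a choice $a\in\{\pm1\}$, which stays visible for the rest of the episode. The environment records the first $\tau\approx K/2$ choices after a reset, with $\tau$ odd. In later episodes it pays $\varepsilon_0$ per step if $a$ agrees with the recorded majority, and $-\varepsilon_0$ otherwise. Let $\psi(z)$ be the expected majority of $\tau$ independent signs of mean $z$. With the tabular class and a uniform reference policy, the stable values of $z=\mathbb E[a]$ solve
$$z=\tanh\big(\varepsilon_0H\beta^\tau\psi(z)/\lambda\big).$$
Since $\psi'(0)=\Theta(\sqrt\tau)$, there are several solutions once $\lambda$ is below a constant times $\varepsilon_0H\sqrt K$.

Call a policy *admissible* if $\pi(a|s)\ge\min_{Q\in\mathcal F}\pi_Q(a|s)$ for all $s,a$. We use a uniform version of the usual error condition of approximate value iteration [BT96].

**Assumption 1.** There is $\varepsilon>0$ such that $\|\Pi_\pi TQ-TQ\|_\infty\le\varepsilon$ for all $Q\in\mathcal F$ and all admissible $\pi$.

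The number $\varepsilon$ covers both the effect of the hidden memory and the error of function approximation. It limits how far the environment moves, and not how steeply. To relate it to familiar quantities, define the inherent Bellman error
$$\varepsilon_{\mathcal F}=\max_{Q\in\mathcal F}\min_{f\in\mathcal F}\|f-TQ\|_\infty.$$
Also let $\chi\ge1$ be a *coverage constant*, meaning that $\|f-f'\|_\infty\le\chi\|f-f'\|_\pi$ for all $f,f'\in\mathcal F$ and all admissible $\pi$. A finite $\chi$ exists by compactness.

**Proposition 2.** *A stable solution always exists. Assumption 1 holds with each of the following values.*

1. *For the tabular class, $\varepsilon=\omega_r+\gamma Hr_{\max}\omega_p$. Here $\omega_r$ and $\omega_p$ bound the difference in reward, and the $\ell_1$ distance between visible next-state laws, for any action and any two states with the same observation.*
2. *$\varepsilon=2\varepsilon_{\mathcal F}$, if $\mathrm{median}(f_0-c,f,f_0+c)\in\mathcal F$ for all $f,f_0\in\mathcal F$ and $c\ge0$. This covers aggregated, Lipschitz and monotone functions with values in a fixed interval.*
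3. *$\varepsilon=(1+\chi)\varepsilon_{\mathcal F}$, for every class.*

## 3 Convergence of Repeated Retraining

Throughout this section Assumption 1 holds, and $\lambda_\star=\varepsilon H\sqrt K$.

**Theorem 1.** *For every $Q,Q'\in\mathcal F$ there is an admissible policy $\sigma$ such that*
$$\|\Phi(Q)-\Phi(Q')\|_\sigma\le\sqrt{\gamma+(1-\gamma)\lambda_\star^2/\lambda^2}\;\|Q-Q'\|_\sigma .$$
*In particular, if $\lambda>\lambda_\star$ there is exactly one stable solution $Q_S$.*

**Proof Sketch:** Write $Q-Q'=W+\lambda\ell$, where $W=V_Q-V_{Q'}$ and $\ell=\ln(\pi_Q/\pi_{Q'})$. The two parts act separately: $W$ changes the regression target, and $\ell$ changes the regression weights. They are orthogonal under the logarithmic mean $\sigma$ of the two policies. The first is amplified by at most $\sqrt\gamma$, and the second by at most $\sqrt{1-\gamma}\,\lambda_\star/\lambda$. The Cauchy–Schwarz inequality combines the two.

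The norm in Theorem 1 depends on the pair, so convergence needs a further argument. Write $\pi_S=\pi_{Q_S}$. Starting from any $Q_0\in\mathcal F$, the learner deploys $\pi_t=\pi_{Q_t}$ and updates in one of two ways.

- *Repeated optimization* lets $Q_{t+1}$ be any solution of $Q=\Pi_{\pi_t}TQ$. For the tabular class, this solves the regularized MDP $M(\pi_t)$.
- *Fitted Q-iteration* takes the single step $Q_{t+1}=\Phi(Q_t)$.

**Theorem 2.** *Suppose $\lambda>(1+\sqrt{1+K})\varepsilon H$, so that $\nu:=\dfrac{\lambda_\star^2}{\lambda(\lambda-2\varepsilon H)}\in(0,1)$.*

1. *Repeated optimization satisfies*
$$\mathrm{kl}(\pi_S,\pi_t)\le\frac{2D}{\lambda}\nu^t,\qquad \|Q_{t+1}-Q_S\|_{\pi_S}^2\le8H\lambda_\star^2\,\mathrm{kl}(\pi_S,\pi_t).$$
2. *For every $t$ with $\gamma^tD\le(1-\sqrt\nu)(\lambda-2\varepsilon H)$, fitted Q-iteration satisfies*
$$\|Q_{t+1}-Q_S\|_{\pi_S}^2\le\big(\gamma+(1-\gamma)\sqrt\nu\big)\|Q_t-Q_S\|_{\pi_S}^2 .$$

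The classical analysis of approximate value iteration only confines the iterates to a region of radius $\varepsilon H$. For $K=1$, Theorem 2 says that oscillation inside that region stops once the temperature exceeds $1+\sqrt2$ times its radius.

### 3.1 Anchored Retraining

To reach the exact threshold, we average with a fixed anchor, as in Halpern's iteration [Hal67], and release the anchor slowly. We allow an inexact regression $\widehat\Phi(Q)\in\mathcal F$.

> **Algorithm 1 (Anchored Retraining).** Pick $Q_0\in\mathcal F$ and set $Q=Q_0$.
> For $j=1,\dots,N$, repeat $L$ times: deploy $\pi_Q$ and set $Q\leftarrow(1-\frac jN)Q_0+\frac jN\widehat\Phi(Q)$.
> Return $Q$.

**Theorem 3.** *Suppose $\Delta:=\lambda-\lambda_\star>0$. Let $\zeta=\Delta/(2\lambda H)$ and $0<\delta\le\Delta/(2\chi)$, and set*
$$N=\Big\lceil\frac{2\chi^2D}{\zeta\Delta}\Big\rceil,\qquad L=\Big\lceil\frac1\zeta\ln\frac{2\Delta}\delta\Big\rceil,\qquad \xi=\frac{\zeta\delta}{2\chi}.$$
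*If $\|\widehat\Phi(Q)-\Phi(Q)\|_\infty\le\xi$ in every round, then Algorithm 1 returns a $2\delta$-stable $Q$ with $\|Q-Q_S\|_\infty\le\delta$.*

### 3.2 Finite Sample Guarantees

**Data:** As in [MTR23], each deployment gives $m$ independent tuples $(s_i,a_i,r_i,s_i')$. They are the visible parts of $(x_i,a_i)\sim d_{\pi_Q}$, $r_i=r(x_i,a_i)$ and $x_i'\sim P(\cdot|x_i,a_i)$. Let $\widehat\Phi(Q)$ minimize $\sum_i(f(s_i,a_i)-r_i-\gamma V_Q(s'_i))^2$ over $f\in\mathcal F$.

**Theorem 4.** *In the setting of Theorem 3, let $U$ bound $|r|$ and all $|f|$ with $f\in\mathcal F$. Let $\mathcal N$ be the size of a sup-norm net of $\mathcal F$ with radius $\xi^2/(48U\chi^2)$. If*
$$m\ge648\,(U\chi/\xi)^4\ln(2\mathcal NNL/p),$$
*then the conclusion of Theorem 3 holds with probability at least $1-p$.*

The size of the environment's memory does not enter this bound.

### 3.3 Approximating the Performative Optimum

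Let $J(\pi)=H\,\mathbb E_{d_\pi}[r-\lambda\ln(\pi/\pi_{\rm ref})]$ be the regularized return per episode, with the environment's reaction included.

**Theorem 5.** *Suppose the visible start state has the same law under $\rho$ and under every $P^c(\cdot|x,a)$. Then for every $\lambda>0$, every stable policy $\pi_S$ satisfies*
$$\max_\pi J(\pi)-J(\pi_S)\le\min\{2\varepsilon H,\ \lambda_\star^2/(2\lambda)\}.$$

The first bound parallels Van Roy's result for state aggregation [VR06]. The second is quadratic in $\varepsilon$.

## 4 Hardness Below the Threshold

We now fix rational $\gamma,K,\varepsilon,\lambda$. An *instance* lists an environment, a reference policy and features $\phi(s,a)$ as rational tables. Its class consists of the functions $Q_\theta=\phi^\top\theta$ with $\theta$ in a given box, and it is promised to satisfy Assumption 1. Bounds on $\chi$, $D$ and $1/\delta$ are given in unary.

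**Theorem 6.** *If $\lambda>\lambda_\star$, a $\delta$-stable solution of any instance can be computed in polynomial time. If $\lambda<\lambda_\star$, then:*

1. *Some instance with one feature has at least three stable solutions.*
2. *Finding a $\delta$-stable solution is PPAD-hard. This holds with two actions, a constant $\delta>0$, $D=O(1)$ and $\chi=O(\sqrt n)$, where $n$ is the number of features.*

**Proof Sketch:** Let $u_k$ be the feature of the action chosen in the $k$-th episode after a reset, and let $Z_k=u_1+\dots+u_k$. A change of parameter tilts the data in proportion to $Z_k/\lambda$. With suitable rewards, this creates positive feedback of size nearly $(\varepsilon H/\lambda)\,\mathbb E|u_kZ_k|$, against a restoring force of size $\mathbb Eu_k^2$. We construct a martingale with $|Z_k|\approx\sqrt K\,|u_k|$ on every path, so the feedback wins whenever $\lambda<\lambda_\star$. We then use it to cancel the restoring force in a system that encodes a polymatrix game.

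That construction uses function approximation. The next result shows that memory alone produces the same square-root law.

**Theorem 7.** *There are absolute constants $c,K_0>0$ with the following property. If $K\ge K_0$ and $\lambda\le c\lambda_\star$, then finding a $\delta$-stable solution for the tabular class is PPAD-hard for some constant $\delta>0$. This holds with two actions, even when the visible transitions and start distribution do not depend on the policy.*

## 5 Conclusion

When the environment reacts to remembered actions, the regularization needed for a unique and tractable stable policy is $\varepsilon\sqrt K/(1-\gamma)$ in the worst case over convex function classes.

Several questions remain. We do not know whether anchoring, or the dependence on $\chi$, is necessary between $\lambda_\star$ and the bound of Theorem 2. We have not treated $\lambda=\lambda_\star$, or found the exact constant for the tabular class. It would also be useful to weaken the sup-norm in Assumption 1, and to cover incremental updates along a single trajectory.

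## A Missing Proofs

### A.1 Proof of Uniqueness (Theorem 1)

*Proof.* Put $W=V_Q-V_{Q'}$ and $\ell=\ln(\pi_Q/\pi_{Q'})$, so that $Q-Q'=W+\lambda\ell$. At each $s$, let $\sigma(\cdot|s)$ be the distribution that Lemma 4 gives for $\pi_Q(\cdot|s)$ and $\pi_{Q'}(\cdot|s)$. Then $\sigma$ is admissible. Since $\ell$ has mean zero under $\sigma$ at every state,
$$\|Q-Q'\|_\sigma^2=\|W\|_\sigma^2+\lambda^2\|\ell\|_\sigma^2 .$$
Both $\mathrm{kl}(\sigma,\pi_Q)$ and $\mathrm{kl}(\sigma,\pi_{Q'})$ are at most $\|\ell\|_\sigma^2/8$. Lemma 3 therefore gives
$$\|\Phi(Q)-\Phi(Q')\|_\sigma\le\sqrt\gamma\,\|W\|_\sigma+\sqrt{1-\gamma}\,\frac{\lambda_\star}\lambda\cdot\lambda\|\ell\|_\sigma ,$$
and Cauchy–Schwarz proves the stated bound. If $\lambda>\lambda_\star$, the factor is less than one. As $d_\sigma>0$, any two fixed points coincide. One exists by Proposition 2. ∎

**Lemma 1.** *For any policy $\sigma$, any policy $\pi$ of full support, and any $Q,Q'$,*
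$$\mathrm{KL}(d_\sigma\|d_\pi)\le HK\,\mathrm{kl}(\sigma,\pi),\qquad \|TQ-TQ'\|_\sigma\le\sqrt\gamma\,\|V_Q-V_{Q'}\|_\sigma .$$

*Proof.* Let $\bar d_\sigma$ be the marginal of $d_\sigma$ on $X$. Stationarity says that
$$\bar d_\sigma=\gamma\,d_\sigma P+(1-\gamma)\beta\,d_\sigma P^c+\tfrac1{HK}\rho. \tag{1}$$
The right side equals $(1-\frac1{HK})d_\sigma\bar P+\frac1{HK}\rho$ for a kernel $\bar P$ that does not depend on the policy. The chain rule, joint convexity and data processing give
$$\mathrm{KL}(d_\sigma\|d_\pi)=\mathrm{KL}(\bar d_\sigma\|\bar d_\pi)+\mathrm{kl}(\sigma,\pi)\le\big(1-\tfrac1{HK}\big)\mathrm{KL}(d_\sigma\|d_\pi)+\mathrm{kl}(\sigma,\pi).$$
All terms are finite, so the first claim follows.

The second claim is the classical argument of [TVR97]. With $W=V_Q-V_{Q'}$, Jensen's inequality and (1) give $\|TQ-TQ'\|_\sigma^2\le\gamma^2\,\mathbb E_{d_\sigma P}[W^2]\le\gamma\|W\|_\sigma^2$. ∎

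**Lemma 2.** *Let $p,q$ be positive distributions on $X\times A$. Let $f_p,f_q$ be the projections of $g$ onto $\mathcal F$ in $L_2(p)$ and $L_2(q)$. If both are within $\varepsilon$ of $g$ in sup-norm, then*
$$\sum p\,(f_p-f_q)^2\le2\varepsilon^2\,\mathrm{KL}(p\|q).$$

*Proof.* Let $u=f_p-g$, $v=f_q-g$ and $h=u-v$. Optimality over a convex set gives $\sum puh\le0\le\sum qvh$. Hence $\sum h(pu-qv)\le0$.

Where $p\ge q$, write $pu-qv=ph+(p-q)v$. Elsewhere, write $pu-qv=qh+(p-q)u$. This yields
$$\sum\max(p,q)\,h^2\le\varepsilon\sum|p-q|\,|h| .$$
By Cauchy–Schwarz,
$$\sum\max(p,q)\,h^2\le\varepsilon^2\sum\frac{(p-q)^2}{\max(p,q)}.$$
Finally, Taylor's theorem for $t\ln t$ gives $p\ln(p/q)-p+q\ge(p-q)^2/(2\max(p,q))$ at each point. Summing this completes the proof. ∎

**Lemma 3.** *For $Q,Q'\in\mathcal F$ and admissible $\sigma,\pi,\pi'$,*
$$\|\Pi_\pi TQ-\Pi_{\pi'}TQ'\|_\sigma\le\sqrt\gamma\,\|V_Q-V_{Q'}\|_\sigma+\sqrt{1-\gamma}\,\lambda_\star\Big(\sqrt{2\,\mathrm{kl}(\sigma,\pi)}+\sqrt{2\,\mathrm{kl}(\sigma,\pi')}\Big).$$

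*Proof.* Insert $\Pi_\sigma TQ$ and $\Pi_\sigma TQ'$, and use the triangle inequality. Since $\Pi_\sigma$ is nonexpansive in $\|\cdot\|_\sigma$, Lemma 1 bounds the middle term by $\sqrt\gamma\|V_Q-V_{Q'}\|_\sigma$. Assumption 1 and Lemmas 1 and 2 give
$$\|\Pi_\pi TQ-\Pi_\sigma TQ\|_\sigma\le\varepsilon\sqrt{2HK\,\mathrm{kl}(\sigma,\pi)},$$
and likewise for $\pi'$ and $Q'$. It remains to note that $\varepsilon\sqrt{HK}=\sqrt{1-\gamma}\,\lambda_\star$. ∎

The next lemma uses the logarithmic mean, which is familiar from entropy methods for Markov chains [Maa11].

**Lemma 4.** *Let $p,q$ be positive distributions on $A$, and let $\ell=\ln(p/q)$. Let $\sigma$ be the distribution proportional to $(p-q)/\ell$, read as $p$ where $\ell=0$. Then $\sigma\ge\min(p,q)$, $\mathbb E_\sigma\ell=0$, and*
$$\mathrm{KL}(\sigma\|p)=\mathrm{KL}(\sigma\|q)\le\tfrac18\,\mathbb E_\sigma\ell^2 .$$

*Proof.* Let $Z$ be the normalizing constant. Then $\mathbb E_\sigma\ell=\sum(p-q)/Z=0$, so the two divergences are equal. With $z=\ell/2$,
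$$Z\sigma=\sqrt{pq}\,\frac{\sinh z}z,\qquad \frac{p+q}2=\sqrt{pq}\,\cosh z .$$
Summing the second identity gives $1/Z=\mathbb E_\sigma[z\coth z]$. Comparing power series coefficients shows that
$$1\le\frac{\sinh z}z\le e^{z^2/6},\qquad \frac{\sinh z}{z}\le\cosh z\le\Big(1+\frac{z^2}3\Big)\frac{\sinh z}z .$$
Thus $1\le1/Z\le1+\mathbb E_\sigma z^2/3$, and $\sigma\ge\sqrt{pq}$. Since $p=\sqrt{pq}\,e^z$ and $\mathbb E_\sigma z=0$,
$$\mathrm{KL}(\sigma\|p)=\mathbb E_\sigma\ln\frac{\sinh z}z+\ln\frac1Z\le\Big(\frac16+\frac13\Big)\mathbb E_\sigma z^2=\frac18\,\mathbb E_\sigma\ell^2 .\qquad∎$$

### A.2 Proof of Convergence of Plain Retraining (Theorem 2)

**Lemma 5.** *Let $Q,Q'\in\mathcal F$ satisfy $\|Q-Q'\|_\infty\le\eta\lambda$ with $\eta<1$, and let $\sigma=\pi_{Q'}$. Then*
$$\|V_Q-V_{Q'}\|_\sigma^2+2(1-\eta)\lambda^2\,\mathrm{kl}(\sigma,\pi_Q)\le\|Q-Q'\|_\sigma^2, \tag{2}$$
$$\|\Phi(Q)-\Phi(Q')\|_\sigma^2\le\Big(\gamma+(1-\gamma)\frac{\lambda_\star^2}{(1-\eta)\lambda^2}\Big)\|Q-Q'\|_\sigma^2. \tag{3}$$

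*Proof.* Fix a state. Put $u=(Q-Q')/\lambda\le\eta$ and $w=(V_Q-V_{Q'})/\lambda=\ln\mathbb E_\sigma e^u$. The divergence of $\sigma$ from $\pi_Q$ at this state is $w-\mathbb E_\sigma u$.

The function $t\mapsto(\ln t)^2+2(1-\eta)\ln t$ has second derivative $2(\eta-\ln t)/t^2$, so it is convex on $(0,e^\eta]$. Jensen's inequality applied to $e^u$ gives
$$w^2+2(1-\eta)w\le\mathbb E_\sigma u^2+2(1-\eta)\mathbb E_\sigma u.$$
Averaging over states proves (2). For (3), apply Lemma 3 with $\pi=\pi_Q$ and $\pi'=\sigma$, then Cauchy–Schwarz and (2). ∎

*Proof of Theorem 2.* Write $f_t=Q_t-Q_S$, $W_t=V_{Q_t}-V_{Q_S}$ and $k_t=\mathrm{kl}(\pi_S,\pi_t)$. Unmarked norms are $\|\cdot\|_{\pi_S}$. Recall that $\|TQ-TQ'\|_\infty\le\gamma\|Q-Q'\|_\infty$.

*Part 1.* The iterates exist by the argument in Section A.9. Assumption 1 gives $\|f_{t+1}\|_\infty\le2\varepsilon+\gamma\|f_{t+1}\|_\infty$. So Lemma 5 applies to $Q_{t+1}$ and $Q_S$ with $\eta=2\varepsilon H/\lambda$. By Lemma 3,
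$$\|f_{t+1}\|\le\sqrt\gamma\,\|W_{t+1}\|+\sqrt{1-\gamma}\,\lambda_\star\sqrt{2k_t}. \tag{4}$$
Combining (2) with Cauchy–Schwarz applied to (4),
$$\|W_{t+1}\|^2+2(1-\eta)\lambda^2k_{t+1}\le\|f_{t+1}\|^2\le\|W_{t+1}\|^2+2\lambda_\star^2k_t .$$
Hence $k_{t+1}\le\nu k_t$. Also $k_0\le\|\ln(\pi_S/\pi_0)\|_\infty\le2D/\lambda$. For the second bound, substitute $\|W_{t+1}\|\le\|f_{t+1}\|$ in (4), and use $1-\sqrt\gamma\ge1/(2H)$.

*Part 2.* Now $\|f_{t+1}\|_\infty\le2\varepsilon+\gamma\|f_t\|_\infty$, so $\|f_t\|_\infty\le2\varepsilon H+\gamma^tD$. For the stated $t$, this is at most $\eta\lambda$ with $1-\eta=\sqrt\nu\,(1-2\varepsilon H/\lambda)$. The claim is then (3). ∎

### A.3 Proof of Convergence of Anchored Retraining (Theorem 3)

*Proof.* Let $Q^j\in\mathcal F$ be a fixed point of $(1-\frac jN)Q_0+\frac jN\Phi$, which exists by Brouwer's theorem. Then $Q^0=Q_0$ and $Q^N=Q_S$. Note that
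$$\gamma+(1-\gamma)\lambda_\star^2/\lambda^2\le\gamma+(1-\gamma)\lambda_\star/\lambda=1-2\zeta\le(1-\zeta)^2. \tag{5}$$

*Consecutive fixed points are close.* We have
$$Q^j-Q^{j-1}=\tfrac jN\big(\Phi(Q^j)-\Phi(Q^{j-1})\big)+\tfrac1N\big(\Phi(Q^{j-1})-Q_0\big).$$
In the norm that Theorem 1 provides for this pair, (5) gives $\|Q^j-Q^{j-1}\|_\sigma\le D/(\zeta N)$. Therefore $\|Q^j-Q^{j-1}\|_\infty\le\Delta/(2\chi)$.

*The algorithm tracks them.* We show by induction that $\|Q-Q^j\|_\infty\le\delta$ at the end of stage $j$. This is trivial for $j=0$. During stage $j$, let $E=\|Q-Q^j\|_{\pi_{Q^j}}$. At the start of the stage, $E\le\delta+\Delta/(2\chi)\le\Delta/\chi$.

Whenever $E\le\Delta/\chi$, we have $\|Q-Q^j\|_\infty\le\Delta$. Apply (3) with $\eta=\Delta/\lambda$, together with (5). The next value of $E$ is at most $(1-\zeta)E+\xi$, which is again at most $\Delta/\chi$. After $L$ rounds,
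$$E\le e^{-\zeta L}\Delta/\chi+\xi/\zeta\le\delta/\chi ,$$
which completes the induction.

At the end of the last stage, (3) also gives $\|\Phi(Q)-Q_S\|_\infty\le\chi E\le\delta$. So $Q$ is $2\delta$-stable. ∎

### A.4 Proof of Convergence with Finite Samples (Theorem 4)

*Proof.* Fix a round and condition on the past. The population loss $\mathcal L(f)$ equals $\|f-TQ\|^2_{\pi_Q}$ plus a constant. By convexity of $\mathcal F$,
$$\|f-\Phi(Q)\|_\infty^2\le\chi^2\|f-\Phi(Q)\|_{\pi_Q}^2\le\chi^2\big(\mathcal L(f)-\mathcal L(\Phi(Q))\big). \tag{6}$$
Each sample loss lies in $[0,9U^2]$ and is $6U$-Lipschitz in $f$. By Hoeffding's inequality, with probability at least $1-p/(NL)$, the empirical and population losses differ by at most $\xi^2/(4\chi^2)$ on the net. They then differ by at most $\xi^2/(2\chi^2)$ on all of $\mathcal F$.

So the empirical minimizer has excess loss at most $\xi^2/\chi^2$, and (6) gives the accuracy required by Theorem 3. A union bound over the $NL$ rounds finishes the proof. ∎

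### A.5 Proof of Theorem 5

*Proof.* Let $Q_S$ be stable, $V=V_{Q_S}$ and $e=TQ_S-Q_S$. Then $|e|\le\varepsilon$, and
$$r=e+\lambda\ln(\pi_S/\pi_{\rm ref})+V-\gamma PV .$$
By (1) and the hypothesis, $\mathbb E_{d_\pi}[V-\gamma PV]=(1-\gamma)\mathbb E_\rho V$ for every $\pi$. With $k=H\,\mathrm{kl}(\pi,\pi_S)$, it follows that
$$J(\pi)-J(\pi_S)=H\big(\mathbb E_{d_\pi}e-\mathbb E_{d_{\pi_S}}e\big)-\lambda k .$$
This is at most $2\varepsilon H$. By Pinsker's inequality and Lemma 1, it is also at most $\lambda_\star\sqrt{2k}-\lambda k\le\lambda_\star^2/(2\lambda)$. ∎

### A.6 Proof of the Phase Transition (Theorem 6)

For $\lambda>\lambda_\star$, run Algorithm 1 with a small enough accuracy parameter. It has polynomially many rounds. In each round, $\pi_Q$, $TQ$ and the solution $d_{\pi_Q}$ of (1) can be computed to exponentially small error in polynomial time. By (6), it then suffices to minimize a convex quadratic over a box up to inverse-polynomial error.

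For hardness, we use Rubinstein's theorem [Rub18]: for some absolute constant accuracy, finding an approximate Nash equilibrium is PPAD-hard in polymatrix games of degree at most three, with two actions per player and payoffs in $[0,1]$.

Label the actions $\pm1$, and let $y_i$ be the mean action of player $i$. The payoff difference between her two actions is $3(By+b)_i$. Here $|B_{ij}|,|b_i|\le1$, and $B_{ij}=0$ unless $i$ and $j$ are neighbors. A point $y\in[-1,1]^n$ satisfying
$$(By+b)_i\ge c_0\Rightarrow y_i\ge1-c_0,\qquad (By+b)_i\le-c_0\Rightarrow y_i\le-1+c_0\qquad\text{for all }i \tag{7}$$
gives every player regret at most $6c_0$. So finding such a point is PPAD-hard for some absolute constant $c_0\in(0,1)$.

Now let $\lambda<\lambda_\star$. Choose a rational $\varepsilon_0<\varepsilon$ with $\kappa:=\varepsilon_0H/\lambda>K^{-1/2}$. We take $A=\{\pm1\}$, make all states visible, and let $\theta\in[-h,h]^n$ for a small rational $h$. Implied constants depend only on $\gamma,K,\varepsilon,\lambda$, and not on $h$ or the game.

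At each reset, the environment enters one of the gadgets below. When the gadget finishes, it moves to a sink with zero reward and zero features until the next reset. The reference policy is uniform unless stated otherwise.

Every state-action pair will have at most one nonzero feature. So the regression separates over coordinates, and $\Phi(Q_\theta)=Q_{\theta^+}$ with
$$\theta_i^+=\mathrm{clip}_{[-h,h]}\big(\theta_i+F_i/G_i\big),\qquad F_i=\mathbb E\sum\phi_i\,(TQ_\theta-Q_\theta),\qquad G_i=\mathbb E\sum\phi_i^2. \tag{8}$$
The sums run over the steps between two resets under $\pi_{Q_\theta}$. This is valid because $d_\pi$ is proportional to the expected visit counts in such a period.

**The amplifier for coordinate $i$.** This gadget draws a uniform sign $\iota$ and lasts $\tau$ episodes, unless a reset comes first. Its state records $\iota$, the first action $a_k$ of each episode so far, and whether the current episode has just begun. After $a_k$ is played, the state stays constant for the rest of episode $k$.

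Set $u_1=Z_1=a_1$. For $k\ge2$ and a parameter $q\in(0,1)$, set
$$\pi_{\rm ref}(a_k)=\frac{1-qa_k}2,\qquad Z_k=\frac{Z_{k-1}}{1-qa_k},\qquad u_k=Z_k-Z_{k-1}=qa_kZ_k .$$
Under $\pi_{\rm ref}$, each $u_k$ has conditional mean zero, and $\mathbb EZ_k^2=(1-q^2)^{-(k-1)}$.

At every step of episode $k$, including the first, the feature is $\phi_i=\iota u_k$ and the reward is $r_k=\varepsilon_0\,\mathrm{sign}(u_kZ_k)$. After the first step both actions have the same value. So $TQ_\theta-Q_\theta=r_k-(1-\gamma)\iota u_k\theta_i$ throughout the episode.

Episode $k$ occurs with probability $\beta^{k-1}$ and has mean length $H$, independently of the actions. The gadget therefore contributes
$$g(\theta_i)=\sum_{k=1}^\tau\beta^{k-1}\,\mathbb E_{\theta_i}\big[H\iota u_kr_k-u_k^2\theta_i\big]$$
to $F_i$. The function $g$ is smooth. At $\theta_i=0$ the actions are independent of $\iota$, so $g(0)=0$. At the same point, the derivative of the log-probability of $a_1,\dots,a_k$ is $\iota Z_k/\lambda$. Hence
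$$g'(0)=\sum_{k=1}^\tau\beta^{k-1}\,\mathbb E_0\big[\kappa|u_kZ_k|-u_k^2\big]=\kappa-1+q(\kappa-q)\sum_{k=2}^\tau\Big(\frac\beta{1-q^2}\Big)^{k-1}.$$

If $\kappa>1$, take $\tau=1$. Otherwise, take a rational $q\in(K^{-1/2},\kappa)$. Then $\beta>1-q^2$, so the sum grows without bound, and we take $\tau$ large enough. In both cases, $g'(0)$ is a positive rational constant and the gadget has constant size.

**Assumption 1.** In both instances below, all rewards have magnitude at most $\max(\varepsilon_0,h)$, and all functions in $\mathcal F$ have magnitude $O(h)$. For small $h$, this gives $\|f-TQ\|_\infty\le\varepsilon_0+O(h)\le\varepsilon$ for all $f,Q\in\mathcal F$.

**Part 1.** Use a single amplifier. For small $h$, we have $g(-h)<0=g(0)<g(h)$. By (8), the parameters $-h$, $0$ and $h$ are all stable.

**Part 2.** Add a *probe* for each coordinate $i$, in which actions have no effect. Its first state has $Q_\theta=\theta_i$ and reward $\gamma hb_i/3$. For each neighbor $j$, the kernel $P$ moves with probability $1/3$ to a state with $Q_\theta=B_{ij}\theta_j$ and zero reward. All other transitions, under $P$ or $P^c$, lead to the sink.

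The probe contributes $\frac\gamma3(B\theta+hb)_i-\theta_i$ to $F_i$. It also contributes $-\frac\gamma3B_{ij}^2\theta_j$ to $F_j$ for each neighbor $j$.

Let $\rho$ give weight $1$ to each probe, and weight
$$w_i=\Big(1+\frac\gamma3\sum_jB_{ji}^2\Big)\Big/g'(0)=O(1)$$
to amplifier $i$. We drop the normalizing factor of $\rho$, which cancels in (8). With $\theta=hy$,
$$F_i=\frac\gamma3(B\theta+hb)_i+w_i\big(g(\theta_i)-g'(0)\theta_i\big)=\frac{\gamma h}3(By+b)_i+O(h^2).$$
Moreover, $1\le G_i\le C$ for a constant $C$.

Choose $h$ so that the error term is at most $\gamma hc_0/6$, and then choose $\delta<\gamma hc_0/(6C)$. Suppose $Q_\theta$ is $\delta$-stable. Looking at the first state of each probe gives $|\theta_i^+-\theta_i|\le\delta$. If $(By+b)_i\ge c_0$, then $F_i/G_i>\delta$, so the clipping in (8) must be active. Then $\theta_i\ge h-\delta$, and $y_i\ge1-c_0$. The other case is symmetric, so $y$ satisfies (7).

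The instance has $O(n)$ states and $D=O(1)$. The first state of each probe has stationary mass $\Omega(1/n)$ under every policy, so $\chi=O(\sqrt n)$. ∎

### A.7 Proof of Tabular Hardness (Theorem 7)

*Proof.* We again reduce from (7). Choose a constant $C_1$ with $2\exp(-C_1^2c_0^2/128)\le c_0/4$. Choose a rational $h\in[C_1/\sqrt K,\,2C_1/\sqrt K]$ and an odd $\tau\in[K/4,K/2]$. For a large enough $K_0$, such a $\tau$ exists and $h^2\le c_0/2$. Also $\beta^\tau\ge1/2$.

Put $\varepsilon_0=4\lambda h/(H\beta^\tau)$. With $c=1/(32C_1)$, the hypothesis $\lambda\le c\lambda_\star$ gives $2\varepsilon_0\le\varepsilon$.

*Construction.* For each player $i$, form a list of four entries consisting of $i$ and her neighbors. Pad it if necessary with a dummy index $0$, where $B_{i0}=0$. Let $n_i\le4$ be the number of lists that contain $i$.

The visible states are the indices $j$ and the pairs $(j,a)$. Action $a\in\{\pm1\}$ at $j$ leads to $(j,a)$, which is absorbing within the episode. The reference policy is uniform.

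At a reset, the environment secretly draws a uniform player $i$. Each episode then starts at an independent uniform entry of her list. In each of the first $\tau$ episodes, the environment draws a vote in $\{\pm1\}$. The vote has mean $hb_i$ if the episode starts at $i$. It has mean $B_{ij}a$ if the episode starts at $j\ne i$ with first action $a$.

In later episodes that start at $i$ with first action $a$, every step pays $\varepsilon_0(n_i/4)\,a$ times the majority vote. All other rewards are zero. The memory stores only $i$, an episode counter capped at $\tau+1$, and the vote total. Proposition 2 gives Assumption 1, since $\omega_r\le2\varepsilon_0$ and $\omega_p=0$.

*Decoding.* Let $z_j$ be the mean action of $\pi$ at $j$, and let $y=z/h$. Given the secret player $i$, the votes are independent with mean $m_i=h(By+b)_i/4$.

Condition on the visible state being $i$ or $(i,a)$. The secret player is then $i$ with probability $1/n_i$. Independently, the voting is over with probability $\beta^\tau$. So in $M(\pi)$, action $a$ at $i$ earns $\varepsilon_0\beta^\tau a\,\psi(m_i)/4$ at every step, with $\psi$ as in the example of Section 2. The soft optimal action value of $M(\pi)$ at this pair is therefore $\lambda h\,a\,\psi(m_i)$.

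Suppose $Q$ is $\delta$-stable, and take $\pi=\pi_Q$. Then $Q$ is within $\delta H$ of that action value, so
$$y_i=h^{-1}\tanh\big(h\psi(m_i)+e_i\big),\qquad |e_i|\le\delta H/\lambda .$$
Since $\tanh h<h$, we have $y\in[-1,1]^n$ for a small enough constant $\delta$.

If $(By+b)_i\ge c_0$, Hoeffding's inequality gives $\psi(m_i)\ge1-2e^{-\tau m_i^2/2}\ge1-c_0/4$. Using $\tanh t\ge t-t^3/3$ for $t\ge0$,
$$y_i\ge1-\frac{c_0}4-\frac{h^2}3-\frac{\delta H}{\lambda h}\ge1-c_0$$
for small $\delta$. The other case is symmetric, so (7) holds.

Finally, $D=O(1)$. Every visible state-action pair has mass $\Omega(1/n)$ under admissible policies, so $\chi=O(\sqrt n)$. ∎

### A.8 Proof of Proposition 1

*Proof.* Let $\rho_S$ be the given start distribution. Every episode starts from an independent draw of $\rho_S$. During the first $\tau$ episodes after a reset, the environment runs one fixed model and records the first state and action. It then forms the empirical policy $\hat\pi$, chosen arbitrarily at unseen states, and runs $M^0(\hat\pi)$ until the next reset. This needs only finitely many memory states.

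By uniform continuity, choose $\eta>0$ such that $\|\hat\pi-\pi\|_\infty\le\eta$ implies that $M^0(\hat\pi)$ is within $\delta/2$ of $M^0(\pi)$. Call a state *bad* if recording is still in progress or if $\|\hat\pi-\pi\|_\infty>\eta$.

Episode endings and resets are independent of the recorded pairs, which are i.i.d. from $\rho_S\otimes\pi$. So the bad states have $d_\pi$-mass at most $\tau/K+\Pr[\|\hat\pi-\pi\|_\infty>\eta]$. By Hoeffding's inequality, the last term tends to zero as $\tau\to\infty$, uniformly in $\pi$.

Every visible state $s$ has mass at least $(1-\gamma)\rho_S(s)>0$. Choosing first $\tau$ and then $K$ large therefore makes the conditional probability of a bad state given $s$ uniformly small. All model entries are bounded, so the bad states contribute an error of at most $\delta/2$. ∎

### A.9 Proof of Proposition 2

*Proof.* The distribution $d_\pi$ is continuous in $\pi$. For admissible $\pi$, the regression objective is jointly continuous and strictly convex on the compact set $\mathcal F$. So $\Pi_\pi TQ$ is continuous in $(\pi,Q)$. Brouwer's theorem gives a fixed point of $\Phi$, and also of $\Pi_\pi T$ for each admissible $\pi$.

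*Item 1.* We have $|TQ|\le Hr_{\max}$, so $\Pi_\pi TQ(s,a)$ is an average of $TQ(x,a)$ over $o^{-1}(s)$. Any two of these values differ by at most $\omega_r+\gamma Hr_{\max}\omega_p$.

For the other items, pick $f_0\in\mathcal F$ with $\|f_0-TQ\|_\infty\le\varepsilon_{\mathcal F}$, and let $f=\Pi_\pi TQ$.

*Item 2.* Clipping $f$ to $[f_0-\varepsilon_{\mathcal F},f_0+\varepsilon_{\mathcal F}]$ keeps it in $\mathcal F$ and does not increase its distance to $TQ$ at any point. The minimizer is unique, so $f$ already lies in this band. Hence $\|f-TQ\|_\infty\le2\varepsilon_{\mathcal F}$.

*Item 3.* The projection is nonexpansive and fixes $f_0$. So $\|f-f_0\|_\infty\le\chi\|f-f_0\|_\pi\le\chi\varepsilon_{\mathcal F}$, and the triangle inequality completes the proof. ∎
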